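# Quickest Spectrum Sensing from the Eigenvalues of Fixed Windows: At Low SNR, $K$ Windows Are Too Few and $K+2$ Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest spectrum sensing with $K$ receivers when the detector sees only eigenvalues of sample covariance matrices. These matrices are formed on $m$ windows of fixed lengths, which advance in blocks of $N$ samples. A phase shift keying (PSK) signal with signal-to-noise ratio (SNR) $\alpha$ arrives over a static channel. The noise is white Gaussian, and its power is uncertain within a factor arbitrarily close to one. Delay is measured per unit of $\log\tau_{\rm fa}$ as the mean time to false alarm $\tau_{\rm fa}$ tends to infinity, and then $\alpha\to0$.

For $N\ge K$, every detector using at most $K$ windows has delay $\Omega(\alpha^{-4})$. The same holds for one window of at least $K$ samples that is updated at every sample. In contrast, for $N\ge K$ the exact eigenvalues of $K+2$ nested windows allow a blind detector with delay $O(\alpha^{-2})$. Its leading term is within a factor $1+1/(KN)$ of the optimum with access to the full block covariance matrices. For $K=2$, $N\ge2$ and windows of $1,\dots,m$ blocks, the transition occurs exactly at $m=4$. For trace-normalized blocks we also find the optimal constants for $m=1,2,3$.

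## I. Introduction

Secondary users of a licensed band must notice quickly when the primary user returns, even if its signal is far below the noise. Uncertainty about the noise power defeats energy detection in this regime [1]. This motivates detectors built on the eigenvalues of the sample covariance matrix, such as the maximum-minimum eigenvalue (MME) ratio [2].

Arts, Bollig and Mathar [3] applied cumulative sum (CUSUM) and generalized likelihood ratio algorithms to the MME ratios of disjoint blocks, for two receivers. They observed a loss at low SNR, attributed it to the block structure, and suggested updating the covariance matrix at every sample. This raises the question of how much overlap between windows is needed to remove the loss.

Later work treats related questions. Xie, Xie and Moustakides [4] analyze the procedure that thresholds the largest eigenvalue of a sliding window, and bound the delay of that procedure. Their Subspace-CUSUM [5] is first-order optimal for known noise power, but it uses eigenvectors and a window that grows with $\tau_{\rm fa}$. Bollig et al. [6] obtain SNR walls for the MME detector from uncertain noise correlation, whereas our noise is exactly white. We know of no earlier bound that separates all detectors based on the eigenvalues of overlapping windows from detectors with eigenvectors.

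Two other lines of work supply ideas. First, unknown group actions reduce information at low SNR. This is known for multi-reference alignment [7] and for signs that follow a Markov chain [8], and our result for disjoint blocks is of this kind. Second, a point in $\mathbb R^3$ is located by four generic distances, while three leave a mirror image [9], [10]. This is the geometry of the case $K=2$. For general $K$ we borrow stresses and generic configurations from rigidity theory, which has been extended to matrix norms [11] and polynomial measurements [12].

The paper is organized as follows. Section II fixes the model. Section III shows that the information rate is $O(\alpha^4)$ whenever the observations lose track of the eigenvector frame. Section IV proves the geometric facts that decide when this happens. Section V derives the lower bound for at most $K$ windows and the detector for $K+2$ windows, both for $N\ge K$. It also treats sample-wise updates and quantized eigenvalues. Section VI completes the picture for two receivers with nested windows, and Section VII evaluates the constants. Section VIII lists what remains open, including the general case $m=K+1$.

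## II. System Model

There are $K\ge2$ receivers, and samples are grouped into blocks of length $N$. Sample $i$ of block $k$ is
$$
\begin{aligned}
\mathcal H_0:&\quad y_i=\sigma_k\eta_i &&(k\le\nu),\\
\mathcal H_1:&\quad y_i=\sigma_k(\sqrt\alpha\,s_ih+\eta_i) &&(k>\nu).
\end{aligned}
$$
The $\eta_i$ are i.i.d. $\mathcal{CN}(0,I)$. The $s_i$ are i.i.d. PSK symbols independent of the noise, and $\|h\|^2=K$. The noise powers $\sigma_k^2$ form an unknown deterministic sequence in $[1/\rho,\rho]$, where $\rho>1$ is fixed. The model of [3] has $h=(1,\dots,1)^T$ and constant noise power.

Let $\mathbb V$ be the space of traceless Hermitian $K\times K$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}AB$ and dimension $d=K^2-1$. Put
$$
R_k=\sum_{i\in\text{block }k}y_iy_i^*,\qquad t_k=\operatorname{tr}R_k,\qquad x_k=R_k/t_k-I/K\in\mathbb V .
$$

A *front end* is specified by a set $\mathcal W$ of $m$ window lengths, the largest of which is $w$. After block $k$, the *plain* front end reports all eigenvalues of
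$$
R_{k-j+1}+\dots+R_k,\qquad j\in\mathcal W,\ j\le k .
$$
The *normalized* front end does the same with $R_k/t_k$ in place of $R_k$. Its reports do not depend on the noise powers, so results about it also hold for constant noise power. The algorithms of [3] use $\mathcal W=\{1\}$, in either version. Statements apply to both versions unless one is named.

Put $X_k=t_kx_k$ in the plain version and $X_k=x_k$ in the normalized version. For a window $e$, viewed as an interval of blocks, put $B_e=\sum_{k\in e}X_k$. The report on $e$ is equivalent to the trace of the window matrix together with
$$
\Phi(B_e)=(\operatorname{tr}B_e^2,\dots,\operatorname{tr}B_e^K).
$$

A *detector* is a stopping time $T$ of the reports. We use Lorden's criterion [13], measured in samples:
$$
\tau_{\rm fa}=N\inf_\sigma E_\infty T,\qquad
\tau_{\rm d}=N\sup_{\sigma,\nu}\operatorname{ess\,sup}E_\nu[(T-\nu)^+\mid R_1,\dots,R_\nu].
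$$
The *delay slope* of the front end is
$$
\mathcal S(\alpha)=\liminf_{\gamma\to\infty}\ \inf_{T:\ \tau_{\rm fa}\ge\gamma}\ \frac{\tau_{\rm d}}{\log\gamma}.
$$
The infimum includes detectors that know $\alpha$ and $h$. Below, $\alpha\to0$ with the front end fixed. Constants $C$ and $O(\cdot)$ may depend on the front end, but not on $\alpha$.

## III. Likelihood Ratios for $\mathcal H_0$ & $\mathcal H_1$

### A. A single block

Let $P_0$ denote $\mathcal H_0$ with noise power $1$. Let $P_1$ denote $\mathcal H_1$ with noise power $1/(1+\alpha)$, which is admissible for $\alpha\le\rho-1$. Their expectations are written $E_0$ and $E_1$. Put $H=hh^*-I$, and let $\mathcal O\subset\mathbb V$ be its orbit under unitary conjugation.

The noncentral Wishart density [14] shows that the likelihood ratio of one block is $\ell_H$, where for $v\in\mathcal O$
$$
\begin{aligned}
\ell_v(R)&=(1+\alpha)^{KN}e^{-\alpha(t+KN)}\,{}_0F_1\big(N;\alpha(1+\alpha)Nt(1+\langle v,x\rangle)\big)\\
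&=1+\alpha t\langle v,x\rangle+O(\alpha^2).
\end{aligned}\tag{1}
$$
This holds for every $N\ge1$, as one sees by averaging the Gaussian likelihood ratio over right multiplication of the sample matrix by $U(N)$. The second derivative in $\alpha$ is bounded by $C(1+t)^2e^{C\alpha t}$. So the expansion holds in every $L^p(P_0)$ with $p<\infty$, uniformly in $v$.

Under $P_0$, the trace $t$ has the Gamma$(KN)$ law and is independent of $x$. Integrating it out gives the likelihood ratio of $x$:
$$
\tilde\ell_{\alpha,v}(x)=e^{-\alpha KN}\,{}_1F_1\big(KN;N;\alpha N(1+\langle v,x\rangle)\big)=1+\alpha KN\langle v,x\rangle+O(\alpha^2).\tag{2}
$$

We have $E_0t^2=KN(KN+1)$ and $E_0\langle H,R\rangle^2=NK(K-1)$. Moreover,
$$
\big|L\log L-(L-1)-\tfrac12(L-1)^2\big|\le\tfrac12|L-1|^3\qquad(L\ge0).\tag{3}
$$
Hence the Kullback–Leibler divergences carried by $R$ and by $x$ are
$$
I_R=\tfrac12NK(K-1)\alpha^2+O(\alpha^3),\qquad I_x=\frac{KN}{KN+1}\,I_R+O(\alpha^3).\tag{4}
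$$

### B. From likelihood ratios to delay

A *record* is a sequence of data computed from the blocks after $\nu$ and from independent randomness, by a rule that does not depend on $\nu$. We require that its first $n$ terms, together with $R_1,\dots,R_\nu$, determine the reports up to time $\nu+n$. Let $\Lambda_n$ be the likelihood ratio of these terms, for $P_1$ against $P_0$. The next lemma is Lai's change-of-measure argument [15].

**Lemma 1.** *If $I>0$ and some record satisfies $\limsup n^{-1}\log\Lambda_n\le I$ almost surely under $P_1$, then $\mathcal S(\alpha)\ge N/I$.*

*Proof.* Let $\tau_{\rm fa}\ge\gamma$ and $n=\lfloor(1-\epsilon)I^{-1}\log\gamma\rfloor$. With unit noise power, some $\nu$ satisfies $P_\infty(T>\nu)>0$ and $P_\infty(T\le\nu+n\mid T>\nu)\le nN/\gamma$. Otherwise, comparison with a geometric variable would give $E_\infty T<\gamma/N$.

Let the law switch from $P_0$ to $P_1$ after this $\nu$. The record is independent of the first $\nu$ blocks, so
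$$
\Pr(T\le\nu+n\mid T>\nu)\le\gamma^{1-\epsilon/2}\frac{nN}{\gamma}+P_1(\Lambda_n>\gamma^{1-\epsilon/2})\longrightarrow0,
$$
uniformly in $T$. Thus $\tau_{\rm d}\ge(1-o(1))nN$. Let $\epsilon\to0$. ∎

For upper bounds we use Lorden's theorem [13, Thm. 2]. Suppose that a test on i.i.d. observations ever stops with probability at most $1/\gamma$ under $\mathcal H_0$. Start a copy at every observation, and raise an alarm when the first copy stops. Then the mean time to false alarm is at least $\gamma$, and the worst-case delay is at most the mean duration of the test under $\mathcal H_1$.

### C. Observations in a moving frame

Our records will have the following form, in which $\mathcal O$ may be any compact subset of a Euclidean space.

- Under $P_0$, pairs $(U_j,Q_j)$ are i.i.d., with a law that does not depend on $\alpha$. The $Q_j$ belong to a group of orthogonal maps preserving $\mathcal O$.
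- Under $P_1$, there is a hidden state $v_j=Q_jv_{j-1}\in\mathcal O$ with an arbitrary initial law. Given the past, $(U_j,Q_j)$ has a positive $P_0$-density $\ell_{v_{j-1}}(U_j)$.
- For some $\chi\in L^2(P_0)$ we have $\ell_v(U)=1+\alpha\langle v,\chi(U)\rangle+O(\alpha^2)$ in $L^2(P_0)$, uniformly in $v$.
- The observation $Z_j$ is a fixed function of $(U_j,Q_j)$.

Let $\pi_j$ be the $P_1$-law of $v_j$ given $Z_1,\dots,Z_j$, and let $\mu_j$ be its mean. Then
$$
\Lambda_n=\prod_{j\le n}L_j,\qquad L_j=\int E_0[\ell_v(U_j)\mid Z_j]\,\pi_{j-1}(dv).
$$
Put $\delta_j=E_0[L_j\log L_j]$, with the past held fixed.

Let $f$ be a continuous vector-valued function on $\mathcal O$ whose components include those of $v$. Assume that $f(Qv)=\hat Qf(v)$ for an orthogonal representation $Q\mapsto\hat Q$, and put $\phi_j=\int f\,d\pi_j$.

**Lemma 2.** *Suppose that, for some $r$, no vector $u\ne0$ makes $\hat Q_r\cdots\hat Q_1u$ a function of $Z_1,\dots,Z_r$ almost surely under $P_0$. Then for small $\alpha$, almost surely under $P_1$,*
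$$
\limsup\frac1n\sum_{j\le n}|\phi_j|^2\le C\alpha^2,\qquad
\frac1n\Big(\log\Lambda_n-\sum_{j\le n}\delta_j\Big)\to0,\qquad
\limsup\frac{\log\Lambda_n}{n}\le C\alpha^4 .
$$
*The constant $C$ does not depend on the initial law.*

*Proof.* First let $r=1$. By the hypothesis and compactness of the unit sphere, there is $\kappa<1$ with $\|E_0[\hat Qu\mid Z]\|_{L^2}\le\kappa|u|$ for all $u$. Bayes' formula gives, in $L^2(P_0)$,
$$
L_j\phi_j=\int E_0[\ell_v\hat Q_jf(v)\mid Z_j]\,\pi_{j-1}(dv)=E_0[\hat Q_j\mid Z_j]\,\phi_{j-1}+O(\alpha).\tag{5}
$$
The vector $\phi_j$ is bounded, and $|\sqrt L-L|\le|L-1|$. Hence $\sqrt{L_j}\,\phi_j$ has the same expansion, and
$$
E_1[|\phi_j|^2\mid Z_{<j}]=E_0\big|\sqrt{L_j}\,\phi_j\big|^2\le(\kappa|\phi_{j-1}|+C\alpha)^2\le\kappa|\phi_{j-1}|^2+\frac{C^2\alpha^2}{1-\kappa}.
$$
Averaging over $j$ and using the strong law for bounded martingale differences proves the first claim. For general $r$, treat $r$ consecutive steps as one. Their joint density is still $1+O(\alpha)$ in $L^2$, so the argument applies to each residue class modulo $r$.

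Under $P_1$, the variable $\log L_j$ has conditional mean $\delta_j$. Its conditional second moment is $E_0[L_j\log^2L_j]\le C(1+E_0L_j^2)$, which is bounded. The martingale strong law gives the second claim. The third follows from
$$
\delta_j\le E_0(L_j-1)^2\le C(\alpha^2|\mu_{j-1}|^2+\alpha^4).\qquad\blacksquare
$$

## IV. What the Window Eigenvalues Determine

### A. Independence of $K+1$ eigenbases

For $B\in\mathbb V$, let $\mathcal C(B)$ be the span of the traceless parts of $B,\dots,B^{K-1}$. Up to constant factors, these matrices are the gradients of the components of $\Phi$. If $B$ has simple spectrum, they form a basis of the elements of $\mathbb V$ that commute with $B$.

The next fact is familiar from quantum state tomography, cf. [16]. We include a short proof.

**Lemma 3.** *Outside the zero set of a nonzero polynomial in $(B_0,\dots,B_K)$, we have $\mathbb V=\mathcal C(B_0)\oplus\dots\oplus\mathcal C(B_K)$.*

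*Proof.* There are $(K+1)(K-1)=d$ spanning matrices, and their determinant is a polynomial. It suffices to find complex traceless matrices at which it is nonzero.

Let $B_0$ be diagonal with distinct entries. With matrix units $E_{ij}$, put $M_i=\sum_{j\ne i}E_{ij}$, so that $M_i^2=0$. Let $B_i=(I+M_i)B_0(I-M_i)$. For every diagonal $A$,
$$
(I+M_i)A(I-M_i)=A+\sum_{j\ne i}(A_{jj}-A_{ii})E_{ij}.
$$
So $B_0$ supplies the traceless diagonal matrices. Modulo these, $B_i$ supplies all off-diagonal entries of row $i$. ∎

### B. At most $K$ windows

Consider two cases:

- **(a)** $N\ge K$ and $m\le K$.
- **(b)** $N=1$, $m=1$, $w\ge K$, and the front end is plain.

In this subsection the blocks are indexed by $\mathbb Z$ and follow $P_0$. In case (a), $X_k$ has a density on $\mathbb V$, also when $t_k$ is given.

**Lemma 4.** *In cases (a) and (b), the following holds for all large $n$. Given $t_1,\dots,t_n$ and all blocks outside $[1,n]$, the values $\Phi(B_e)$ of all windows meeting $[1,n]$ have a joint Lebesgue density.*

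*Proof.* The free variables are $X_1,\dots,X_n$ in case (a), and the directions of $y_1,\dots,y_n$ in case (b). It suffices to show that the map from these variables to the values $\Phi(B_e)$ is almost surely a submersion.

A *stress* assigns a matrix $\Omega_e\in\mathcal C(B_e)$ to each window. Call it *balanced at $k$* if $\sum_{e\ni k}\Omega_e$ is zero in case (a), or has $y_k$ as an eigenvector in case (b). All $B_e$ have simple spectrum almost surely. So a linear dependence among the differentials is exactly a nonzero stress on the windows meeting $[1,n]$ that is balanced at $1,\dots,n$. We show that there is none.

*Step 1. Almost surely, no nonzero stress supported on the windows starting at $k$ is balanced at $k$. The same holds for the windows ending at $k$.*

In case (a), the $m$ matrices $B_e$ have a joint density, and Lemma 3 applies.

In case (b), write the window matrix as $A+y_ky_k^*$. The Wishart matrix $A$ has at least $K-1$ degrees of freedom, so it has simple spectrum. It is independent of $y_k$. Thus $y_k$ is a cyclic vector of $A$, and hence of $A+y_ky_k^*$. A polynomial in the latter matrix that has $y_k$ as an eigenvector is therefore scalar. If it is also traceless, it is zero.

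*Step 2. Let $F\in\mathbb V$ be a function of the blocks before $k+w-1$. Almost surely, whenever $F$ plus a stress on the windows starting at $k$ is balanced at $k$, that stress vanishes on the window of length $w$.*

Condition on the blocks before $k+w-1$. In case (a), let $\mathcal E$ be the sum of the spaces $\mathcal C(B_e)$ of the $m-1$ shorter windows, which are now fixed. The matrix $B$ of the longest window still has a density. Balance requires $F\in\mathcal E+\mathcal C(B)$, and there is nothing to prove if this has probability zero.

Otherwise, since $m+1\le K+1$, Lemma 3 provides two such matrices $B,B'$ for which $\mathcal E$, $\mathcal C(B)$ and $\mathcal C(B')$ are linearly independent. Hence $F\in\mathcal E$, and Step 1 gives the claim.

In case (b), write $y=y_k$, $z=y_{k+w-1}$ and $u=Fy$. The window matrix is $A+zz^*$, with $A$ now fixed. Balance requires $u=p(A+zz^*)y$ for a real polynomial $p$. Then $y^*u$ and $y^*(A+zz^*)u$ are real.

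If this has positive probability, it holds identically in $z$. So $z^*(uy^*-yu^*)z=0$ for all $z$, which gives $u\in\mathbb Ry$. Then $y$ is an eigenvector of $F$, and Step 1 again gives the claim.

*Step 3. Counting dimensions.* For $k\ge0$, let $V_k$ be the space of stresses on the windows $[a,b]$ with $a\le k$ and $b\ge1$ that are balanced at $1,\dots,k$. By Step 1, the restriction map $V_k\to V_{k-1}$ is injective. So it fails to be onto for at most $\dim V_0\le Kmw$ values of $k$.

The space $V_{k-1}$ depends only on the blocks before $k+w-1$. When the restriction is onto, apply Step 2 to each vector of a measurably chosen basis of $V_{k-1}$, taking for $F$ its sum over the windows containing $k$. It follows that every element of $V_k$ vanishes on $[k,k+w-1]$.

*Step 4. Induction on $m$.* Take a stress in $V_n$. By Step 3, it vanishes on all but at most $Kmw$ of the windows of length $w$ that start in $[1,n]$. For large $n$, there is therefore a subinterval, as long as we wish, that meets no window of length $w$ with nonzero stress.

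On that subinterval, the shorter windows are balanced by themselves. If there are any, their stresses vanish by the induction hypothesis, which holds almost surely for all sufficiently long intervals at once. So there is a block such that all windows containing it carry zero stress. Moving right and left from this block, one block at a time, Step 1 shows that the whole stress is zero. ∎

### C. $K+2$ windows

Use real and imaginary parts of matrix entries as coordinates on $\mathbb V$. A tuple of matrices is *generic over a field* if its coordinates are algebraically independent over that field, which is $\mathbb Q$ unless stated otherwise. A random tuple with a density is almost surely generic.

**Lemma 5.** *Put $D=(K+1)d$ and $n_0=(D+1)(2D+K+3)$. Let $n\ge n_0$, and let $X_1,\dots,X_n\in\mathbb V$ be generic. Suppose that $X'_1,\dots,X'_n\in\mathbb V$ give the same values of $\Phi$ on all intervals of length at most $K+2$. Then there is a spectrum-preserving orthogonal map $\Psi$ of $\mathbb V$ with $X'_k=\Psi X_k$ for all $k$.*

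*Proof.* Step 1 recovers a matrix from its $K+1$ predecessors. The other steps deal with the fact that no matrix is known at the start.

*Step 1. Trilateration.* Let $A_0=0$, and let $(A_1,\dots,A_{K+1},X)$ be generic. By Lemma 3, the polynomial map
$$
(A_1,\dots,A_K,X)\mapsto\big(A_1,\dots,A_K,\Phi(X+A_0),\dots,\Phi(X+A_K)\big)\tag{6}
$$
between spaces of dimension $D$ has nonzero Jacobian. So the image of our point is generic. Comparing transcendence degrees shows that every complex preimage of it is algebraic over it.

Suppose that a complex $X'\ne X$ satisfies $\Phi(X'+A_j)=\Phi(X+A_j)$ for $0\le j\le K+1$. Then $X'$ is algebraic over $\mathbb Q(A_1,\dots,A_K,X)$. The equation
$$
\operatorname{tr}(X'+A_{K+1})^2=\operatorname{tr}(X+A_{K+1})^2
$$
is a nontrivial affine equation for $A_{K+1}$ over the algebraic closure of that field. This contradicts genericity.

Thus $X$ is the only complex solution. It is fixed by every automorphism of $\mathbb C$ that fixes the $A_j$ and the values $\Phi(X+A_j)$. Hence it is rational in these data.

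*Step 2. Finding two free steps.* By Step 1, the whole sequence $(X_k)$ is rational in $X_1,\dots,X_{K+1}$ and the reported values of $\Phi$. These values therefore have transcendence degree at least $nd-D$, and so does the sequence $(X'_k)$.

Among $D+1$ disjoint intervals of length $l=K+1+2(D+1)$, there is consequently one on which $(X'_k)$ is generic. Renumber it as $1,\dots,l$, and put $\mathbb F_k=\mathbb Q(X_1,X'_1,\dots,X_k,X'_k)$.

For $k\ge K+2$, Step 1 applied to the primed sequence gives $\mathbb F_k=\mathbb F_{k-1}(X_k)$. So each of these $2(D+1)$ steps raises the transcendence degree by at most $d$. The degree of $\mathbb F_{K+1}$ is at most $2D$, and that of $\mathbb F_l$ is at least $ld=D+2(D+1)d$. Hence at most $D$ steps raise it by less than $d$.

There is therefore a $k\ge K+2$ such that $(X_k,X_{k+1})$ is generic over $\mathbb F=\mathbb F_{k-1}$.

*Step 3. The isometry.* For this $k$, put
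$$
X=X_k,\qquad Y=X_k+X_{k+1},\qquad A_j=X_{k-1}+\dots+X_{k-j},
$$
and define the primed quantities in the same way. We have $X'=\psi(X)$ for a rational map $\psi$ with coefficients in $\mathbb F\subset\mathbb R$. The intervals ending at $k+1$ give
$$
\Phi(Y'-X')=\Phi(Y-X),\qquad \Phi(Y'+A'_j)=\Phi(Y+A_j)\quad(0\le j\le K).
$$
The second set of equations and the property of (6) show that $Y'$ is algebraic over $\mathbb F(Y)$. So $X$ is generic over $\mathbb F(Y,Y')$, and
$$
\Phi(Y'-\psi(W))=\Phi(Y-W)
$$
holds identically in $W$. The map $\psi$ is defined at the generic point $Y$. Setting $W=Y$ gives $\operatorname{tr}(Y'-\psi(Y))^2=0$. Both matrices are Hermitian, so $Y'=\psi(Y)$.

Now $\Phi(\psi(Y)-\psi(X))=\Phi(Y-X)$, and by genericity this is an identity. Thus $\psi$ preserves distances on a dense subset of $\mathbb V$. It follows that $\psi(W)=\Psi W+W_0$, with $\Psi$ orthogonal and $\Phi\circ\Psi=\Phi$.

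The intervals ending at $k$ give the identities $\Phi(\psi(W)+A'_j)=\Phi(W+A_j)$ for $0\le j\le K+1$. Setting $W=-A_j$ yields $W_0=0$ and $A'_j=\Psi A_j$.

So $(\Psi^{-1}X'_i)$ and $(X_i)$ have the same reports and agree on $K+1$ consecutive terms. Step 1, applied forwards and backwards, shows that they agree on the whole original sequence. ∎

## V. Application: Quickest Detection with $K$ Receivers

### A. A lower bound, even for known SNR

**Theorem 1.** *Fix $\rho>1$ and a front end. Assume one of the following:*

- *(a) $N\ge K$ and $m\le K$, with arbitrary window lengths.*
- *(b) One plain window of at least $K$ samples is updated at every sample.*
- *(c) $N$ and $\mathcal W$ are arbitrary, and each report passes through a fixed quantizer with at most countably many outputs.*

*Then there is $c>0$ such that $\mathcal S(\alpha)\ge c\,\alpha^{-4}$ for all small $\alpha$.*

*Proof.* Take $n$ from Lemma 4 in cases (a) and (b), and $n=1$ in case (c). Divide the blocks after $\nu$ into cells. Each cell consists of a *head* of $w$ blocks, a *gap* of $n$ blocks and a *tail* of $w$ blocks.

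Let $g_0=I$, and let $g_1,g_2,\dots$ be independent Haar unitaries. The observation $Z_j$ for cell $j$ consists of:

1. the head matrices, conjugated by $g_{j-1}$;
2. the tail matrices, conjugated by $g_j$;
3. the traces of the gap matrices;
4. the values $\Phi(B_e)$ of the windows meeting the gap, or their quantized reports in case (c).

These observations form a record, with $Z_j$ revealed at the first block of cell $j$. Indeed, a window meeting a gap lies within that cell, so its report is determined by $Z_j$. Any other window lies in a tail and the following head, which are conjugated by the same unitary, or it ends before the first gap.

Let $U_j$ be cell $j$ conjugated by $g_{j-1}$. Put $q_j=g_jg_{j-1}^*$, let $Q_j$ be conjugation by $q_j$, and let $v_j=g_jHg_j^*$. This is the model of Section III-C, with the product of (1) over the cell as density.

We check the hypothesis of Lemma 2 for $f(v)=v$ and $r=1$. Under $P_0$, the unitary $q_j$ is Haar distributed and independent of items 1–3. Given $q_j$ and items 1–3, item 4 has a density with respect to a fixed measure. This is Lebesgue measure by Lemma 4, or counting measure in case (c). By Bayes' formula, the law of $q_j$ given $Z_j$ is absolutely continuous with respect to Haar measure.

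For $0\ne u\in\mathbb V$, each set $\{q:quq^*=u'\}$ is empty or a coset of a proper closed subgroup of $U(K)$. It therefore has Haar measure zero, so $Q_ju$ is not a function of $Z_j$. Lemmas 2 and 1 complete the proof. ∎

Case (b) shows that the sample-wise update suggested in [3], when carried out with one sliding window of fixed length, cannot improve on the order $\alpha^{-4}$. This holds however the eigenvalue history is processed.

### B. A detector for unknown SNR

**Theorem 2.** *Let $N\ge K$ and $\mathcal W=\{1,\dots,K+2\}$, with exact reports. There are detectors that use no knowledge of $\alpha$, $h$ or the noise powers, have $\tau_{\rm fa}\ge\gamma$, and satisfy*
$$
\limsup_{\gamma\to\infty}\frac{\tau_{\rm d}}{\log\gamma}\le\frac N{I_x}
$$
*for every $\alpha>0$ and every $h$. As $\alpha\to0$,*
$$
\frac N{I_x}=\Big(1+\frac1{KN}\Big)\frac{2+O(\alpha)}{K(K-1)\alpha^2}.\tag{7}
$$
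*No detector that observes the matrices $R_k/t_k$ has a smaller slope. A detector that observes the matrices $R_k$ can gain at most a factor $1+1/(KN)+O(\alpha)$.*

*Proof.* Let $dv$ be the normalized surface measure on $\mathcal O$. Define the mixture likelihood ratios
$$
M_{j,k}=\int_0^\infty\!\!\int_{\mathcal O}\ \prod_{i=j}^k\tilde\ell_{a,v}(x_i)\,dv\,e^{-a}\,da .
$$
Let $T_0$ be the first $k$ with $\max_{j\le k}M_{j,k}\ge\gamma$, and put $T=\max(T_0,n_0)$.

We first show that $T$ is a stopping time of the reports. In the plain version, the windows of length one give the traces $t_i$. So from time $n_0$ on, Lemma 5 shows that the reports almost surely determine $x_1,\dots,x_k$ up to a common map $\Psi$. This map restricts to an isometry of $\mathcal O$ and hence preserves $dv$. By (2), $\tilde\ell_{a,v}(x)$ depends on $(v,x)$ only through $\langle v,x\rangle$. Thus every sequence consistent with the reports gives the same mixture likelihood ratios.

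Under $\mathcal H_0$, the process $(M_{1,k})_k$ is a nonnegative martingale with mean one, whatever the noise powers. It reaches $\gamma$ with probability at most $1/\gamma$.

Under $\mathcal H_1$, take a neighborhood of $(\alpha,H)$ with prior mass $p$. By Jensen's inequality, $\log M_{1,k}$ is at least $\log p$ plus a random walk. Its increments are the prior averages of $\log\tilde\ell_{a,v}(x_i)$ over the neighborhood. They are bounded, and by continuity their mean tends to $I_x$ as the neighborhood shrinks. By Wald's identity, the mean time to reach $\gamma$ is at most $(1+o(1))\log\gamma/I_x$.

Lorden's theorem now gives the claimed performance, since passing from $T_0$ to $T$ adds at most $n_0$ blocks. Equation (7) follows from (4). The last two statements follow from the proof of Lemma 1, with the matrices themselves as reports and record, and from (4). ∎

Exact reports matter here. By Theorem 1(c), the order $\alpha^{-2}$ can be kept only if the precision of the reports grows as $\alpha\to0$.

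## VI. Application: Two Receivers

We now take $K=2$, as in [3], and $\mathcal W=\{1,\dots,m\}$. Theorem 2 covers $m\ge4$. A normalized window has known trace, so its report is equivalent to its MME ratio.

**Theorem 3.** *Let $K=2$, $N\ge2$ and $\mathcal W=\{1,\dots,m\}$ with $m\le3$. For the normalized front end,*
$$
\frac1{\mathcal S(\alpha)}=N^3\left[\frac{2(N-1)}{3(2N+3)(N+1)^2}+\frac{a_m}{(2N+1)^2}\right]\alpha^4+O(\alpha^5),\tag{8}
$$
*where $(a_1,a_2,a_3)=(0,4,12)$. For the plain front end with $\rho>1$, we have $\mathcal S(\alpha)=\Theta(\alpha^{-4})$.*

*Proof.* Steps 1–5 treat the normalized front end.

*Step 1. Coordinates.* Identify $x_k$ with the coefficient vector of $2x_k$ in the Pauli basis, and identify $H$ with its own coefficient vector. Then $\mathcal O$ is the unit sphere in $\mathbb R^3$, and $\langle v,x\rangle$ becomes $v\cdot x$.

A window of $j$ blocks has eigenvalues $(j\pm|\sum x_k|)/2$. The reports are therefore equivalent to the inner products $x_k\cdot x_{k-j}$ for $0\le j<m$.

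Under $P_0$, the Wishart density shows that $x$ has density proportional to $(1-|x|^2)^{N-2}$ on the unit ball. Thus $|x|^2\sim\mathrm{Beta}(3/2,N-1)$ and $E_0xx^T=\beta I$, where $\beta=1/(2N+1)$. With $b=\alpha N$, expanding (2) gives, uniformly,
$$
\tilde\ell_{\alpha,v}(x)=1+2b\,v\cdot x+b^2\Big[2(v\cdot x)^2-\frac{(1+v\cdot x)^2}{N+1}\Big]+O(\alpha^3).\tag{9}
$$

*Step 2. A moving frame.* Write
$$
\xi=|\xi|(\cos\theta,\ \sin\theta\cos\omega,\ \sin\theta\sin\omega).
$$
Let $G(\xi)$ be the rotation whose first row is $\xi/|\xi|$ and whose second row is
$$
(\sin\theta,\ -\cos\theta\cos\omega,\ -\cos\theta\sin\omega).
$$
Let $D_k$ be independent Haar elements of the subgroup of $O(3)$ that fixes the first $m-1$ coordinate vectors. Starting from $g_0=I$, put
$$
\xi_k=g_{k-1}x_k,\qquad Q_k=D_kG(\xi_k),\qquad g_k=Q_kg_{k-1},\qquad v_k=g_kH .
$$
Let $Z_k$ consist of $|\xi_k|$ and the first $m-1$ coordinates of $\xi_k$. This is the model of Section III-C with $U_k=\xi_k$. For $k\ge3$,
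$$
\begin{aligned}
x_k\cdot x_{k-1}&=|x_{k-1}|\,\xi_{k,1} &&(m\ge2),\\
x_k\cdot x_{k-2}&=|x_{k-2}|\,(\xi_{k,1}\cos\theta_{k-1}+\xi_{k,2}\sin\theta_{k-1}) &&(m=3),
\end{aligned}
$$
where $\theta_{k-1}$ is the angle between $x_{k-1}$ and $x_{k-2}$. Hence $Z_3,Z_4,\dots$ can be computed from the reports. Conversely, numbering blocks from $\nu+1$, the sequence $(x_1,x_2,g_2),Z_3,Z_4,\dots$ is a record.

*Step 3. The frame is forgotten.* We apply Lemma 2 with $f(v)=(v,\ vv^T-I/3)$ and $r=2$. The target space consists of pairs of a vector and a traceless symmetric matrix. It has no nonzero $O(3)$-invariant element.

Suppose that $\hat Q_2\hat Q_1u$ is a function of $(Z_1,Z_2)$. Then it does not depend on $(D_1,D_2)$. Take $D_1=I$, and compare $D_2=I$ with $D_2=\operatorname{diag}(1,1,-1)$. For almost all $(\xi_1,\xi_2)$, this shows that $\hat G(\xi_1)u$ is fixed by the reflection in the plane spanned by $(1,0,0)$ and $\xi_2$.

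By continuity it is fixed by all such reflections, which generate the stabilizer of $(1,0,0)$. So $u$ is fixed by the stabilizer of almost every $\xi_1$, hence by $O(3)$, and $u=0$.

Put $\Delta_k=\int(vv^T-I/3)\,d\pi_k$ and $\varepsilon_k=\alpha+|\mu_k|+|\Delta_k|$. Lemma 2 gives
$$
\limsup\frac1n\sum_{k\le n}\varepsilon_k^2=O(\alpha^2).\tag{10}
$$

*Step 4. The information rate.* Write $\mu,\varepsilon$ for the values before a step, and $\mu'$ for the mean after it. From the second observed step on, only the first $m-1$ coordinates of $\mu$ can be nonzero, because the $D_k$ are unobserved. So $\mu\cdot\xi$ is a function of $Z$, and (9) gives
$$
L=1+2b\,\mu\cdot\xi+b^2p(\xi)+O(\alpha^2\varepsilon),\qquad p(\xi)=\frac{|\xi|^2/(3\beta)-1}{N+1}.
$$
The terms $\mu\cdot\xi$ and $p(\xi)$ are orthogonal by symmetry. From (3) and the variance of the Beta law,
$$
\delta=2b^2\beta|\mu|^2+\frac{2(N-1)\,b^4}{3(2N+3)(N+1)^2}+O(\alpha^3\varepsilon^2).\tag{11}
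$$

It remains to find the time average of $|\mu|^2$. Denote coordinates of $\mu$ by superscripts. For $i<m$, Bayes' formula (5) and the expansion (9) give
$$
\sqrt L\,\mu'^{(i)}=(G(\xi)\mu)^{(i)}+\tfrac23\,b\,|\xi|\,\mathbf 1_{\{i=1\}}+O(\alpha\varepsilon).
$$
Here we used $\int vv^Td\pi=I/3+\Delta$, $G(\xi)\xi=(|\xi|,0,0)$ and $|\sqrt L-L|=O(\alpha\varepsilon)$.

Square this equation and take the $P_0$-expectation. The cross terms between the displayed summands vanish, while $E_0\cos^2\theta=1/3$ and $E_0\cos^2\omega=1/2$. Conditionally on the past,
$$
\begin{aligned}
E_1(\mu'^{(1)})^2&=\tfrac13(\mu^{(1)})^2+\tfrac13(\mu^{(2)})^2+\tfrac43b^2\beta+O(\alpha\varepsilon^2) &&(m\ge2),\\
E_1(\mu'^{(2)})^2&=\tfrac23(\mu^{(1)})^2+\tfrac16(\mu^{(2)})^2+O(\alpha\varepsilon^2) &&(m=3).
\end{aligned}
$$
Let $(A,B)$ be any limit point of the time averages of $((\mu^{(1)})^2,(\mu^{(2)})^2)$. By the martingale strong law and (10), the following relations hold almost surely, up to errors $O(\alpha^3)$:

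- For $m=1$, we have $A=B=0$.
- For $m=2$, we have $B=0$ and $A=A/3+4b^2\beta/3$. Thus $A+B=2b^2\beta$.
- For $m=3$, we have $A=(A+B)/3+4b^2\beta/3$ and $B=2A/3+B/6$. Thus $A+B=6b^2\beta$.

By (11) and Lemma 2, for any initial law, all limit points of $n^{-1}\log\Lambda_n$ almost surely equal
$$
b^4\left[\frac{2(N-1)}{3(2N+3)(N+1)^2}+a_m\beta^2\right]+O(\alpha^5).\tag{12}
$$

*Step 5. The delay.* In the record of Step 2, the initial term contributes one finite factor to the likelihood ratio. Lemma 1 and (12) therefore give the lower bound on $\mathcal S$ in (8).

For the upper bound, split the blocks into segments of length $n$, and compute $Z_3,\dots,Z_n$ within each segment from the reports. These vectors are i.i.d. under either hypothesis. Let $I^{(n)}$ be their divergence. Since $E_1(\log\Lambda_n)^-\le1$, Fatou's lemma shows that $\liminf I^{(n)}/n$ is at least the value in (12).

By Lorden's theorem, the CUSUM algorithm on these segments has slope at most $nN/I^{(n)}$. A change inside a segment costs at most $n$ further blocks. Letting $n\to\infty$ proves (8).

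*Step 6. The plain front end.* Its reports are equivalent to the normalized reports together with the traces $t_k$, so the upper bound carries over. For the lower bound, append $t_k$ to $U_k$ and $Z_k$, add $t_1,t_2$ to the record, and use (1) in place of (2). The hypothesis of Lemma 2 is checked exactly as in Step 3. Lemmas 2 and 1 then give $\mathcal S(\alpha)\ge c\,\alpha^{-4}$. ∎

## VII. Numerical Evaluation

For large $N$, the coefficients of $\alpha^4$ in (8) are asymptotic to $N/3$, $4N/3$ and $10N/3$. The case $m=1$ is the setting of the CUSUM algorithm of [3]. At leading order, a second window divides its delay by about four, and a third divides it by about ten. These are SNR gains of about $1.5$ dB and $2.5$ dB. The gain from a fourth window is unbounded as $\alpha\to0$.

The table evaluates the leading terms of (8) and (7) for $K=2$, the normalized front end, and the block length $N=500$ used in [3]. Entries are samples per unit of $\log\tau_{\rm fa}$.

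| SNR | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $-25$ dB | $6.1\cdot10^7$ | $1.5\cdot10^7$ | $6.0\cdot10^6$ | $1.0\cdot10^5$ |
| $-30$ dB | $6.1\cdot10^9$ | $1.5\cdot10^9$ | $6.0\cdot10^8$ | $1.0\cdot10^6$ |

These values are not simulations, and they omit the remainder terms. Expansion (8) should not be used once $N\alpha^2$ is of order one.

## VIII. Conclusion & Future Work

For fixed windows with $N\ge K$ and uncertain noise power, the low-SNR loss of block-wise eigenvalue detection persists with any $K$ windows. It disappears with the exact eigenvalues of $K+2$ nested windows. Updating a single sliding window at every sample does not remove it. For two receivers and windows of $1,\dots,m$ blocks, four windows are necessary and sufficient.

Several questions remain. We have settled $m=K+1$ only for $K=2$ and $\mathcal W=\{1,2,3\}$. Growing, adaptive and exponentially weighted windows lie outside our model. Theorem 2 makes no claim about computational cost or numerical stability, and it would be useful to know how fast the precision of the reports must grow as $\alpha\to0$.
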